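# Adaptive Adversaries Cost Exactly $(\log k)^{1/3}$ in Online Learning with Time-Varying Observation Prices, with an Application to Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online learning problems with a minimax regret of $\Theta(T^{2/3})$ commonly contain a factor $(\log k)^{1/3}$, where $k$ is the number of actions. We determine when this factor can be removed for bandits with paid observations whose prices vary across arms and rounds. Suppose that the prices sum to at most $C$ in each round. The minimax regret is then $\Theta(C^{1/3}T^{2/3})$ against oblivious adversaries. It is $\Theta((C\log k)^{1/3}T^{2/3})$ as soon as either the losses or the prices can react to the learner. For fixed $C$, both statements hold once $T$ exceeds a polylogarithm of $k$, and one algorithm attains both rates. The algorithm combines Follow-the-Regularized-Leader with a recursive random filter. As an application, we construct finite, globally observable partial monitoring games with the same unbounded gap between the two kinds of adversary.

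## 1 Introduction

Some online learning problems make the learner pay for feedback separately from the loss of its decision. Over $T$ rounds, this trade-off typically produces a minimax regret of $\Theta(T^{2/3})$. Examples are globally observable partial monitoring [5], weakly observable graph bandits [2], and bandits with paid observations [16].

A general tool for these problems is Follow-the-Regularized-Leader (FTRL). Tsuchiya and Ito [17] start from a regret bound of the form

$$
\sum_t\frac{z_t}{\beta_t\gamma_t}+\sum_t(\beta_t-\beta_{t-1})h_t+\sum_t\gamma_t .
$$

Here $1/\beta_t$ is the learning rate, $\gamma_t$ is the exploration rate, $z_t$ measures the stability of the update, and $h_t$ measures the size of the regularizer. Their stability–penalty–bias (SPB) matching rule balances the three sums and yields the leading term $(\sum_t\sqrt{z_th_{\max}})^{2/3}$. In each of the three examples, this term contains a factor $(\log k)^{1/3}$.

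We ask whether this factor comes from the problem or from the method. We study paid observations, where seeing the loss of arm $i$ in round $t$ costs $c_{ti}$. This general model is stated in [17, Appendix G], but it is analyzed there only for a single constant price. Seldin et al. [16], who introduced the model, allow varying prices, but the logarithmic factor separates their upper and lower bounds.

**Contributions.** We close this gap and find that the answer depends on the adversary.

**Theorem 1** (informal version of Corollary 7). *Suppose that the prices in round $t$ sum to at most $C_t$. The minimax regret is of order $(\sum_t\sqrt{C_t})^{2/3}$ if losses and prices are oblivious. It is of order $(\sum_t\sqrt{C_t\log k})^{2/3}$ if either is adaptive.*

The second rate has the form of the SPB-matching bound. The analysis in [17] controls each round conditionally on the past, so its guarantees hold against adaptive losses. No choice of regularizer, learning rate or exploration rate can therefore remove the logarithm for varying prices by that route. To reach the first rate, we use random choices that are drawn once and kept for the whole game.

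The gap also occurs within a fixed finite game.

**Theorem 2** (informal version of Theorem 8). *There are globally observable partial monitoring games with $K$ actions, for arbitrarily large $K$, whose minimax regret is $\Theta(T^{2/3})$ against oblivious adversaries and $\Theta((\log K)^{1/3}T^{2/3})$ against adaptive ones.*

All our results concern pseudo-regret. In particular, the adaptive adversary does not get to choose the comparator in hindsight.

**Table 1.** Leading terms for paid observations with total price at most $C$ per round.

| Reference | Oblivious | Adaptive losses or prices |
|---|---|---|
| Upper bound [16]; [17] for a constant price | $O((C\log k)^{1/3}T^{2/3})$ | $O((C\log k)^{1/3}T^{2/3})$ |
| Lower bound [16] | $\Omega(C^{1/3}T^{2/3})$ | $\Omega(C^{1/3}T^{2/3})$ |
| **Corollary 7** | $\Theta(C^{1/3}T^{2/3})$ | $\Theta((C\log k)^{1/3}T^{2/3})$ |

## 2 Preliminaries

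**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\mathcal P_k$ denotes the probability simplex. Throughout, $k\ge4$ and $L=\log(ek)$. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

**Bandits with paid observations.** Fix numbers $C_1,\dots,C_T>0$ and put

$$W=\sum_{t=1}^T\sqrt{C_t}.$$

Round $t$ proceeds as follows.

1. The environment chooses losses $\ell_t\in[0,1]^k$ and prices $c_t\in\mathbb R_{\ge0}^k$ with $\|c_t\|_1\le C_t$. It reveals $c_t$.
2. The learner chooses an arm $A_t\in[k]$ and a set $S_t\subseteq[k]$.
3. The learner incurs $\ell_{tA_t}+\sum_{i\in S_t}c_{ti}$ and sees only $(\ell_{ti})_{i\in S_t}$.

The regret includes the payments:

$$
\mathsf{Reg}_T=\max_{a\in[k]}\mathbb E\Big[\sum_{t=1}^T\Big(\ell_{tA_t}-\ell_{ta}+\sum_{i\in S_t}c_{ti}\Big)\Big].
$$

**Oblivious and adaptive environments.** The losses, or the prices, are *oblivious* if their whole sequence is chosen before the game, possibly at random. They are *adaptive* if they may depend on the interaction in earlier rounds. An environment is oblivious if both sequences are. The learner is never told future prices.

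## 3 Lower bounds for adaptive losses and adaptive prices

Let $M=\lfloor\log_2k\rfloor$. The following condition says that no single round is too expensive:

$$
\max\{1,\ 4\max_tC_t\}\le(W/M)^{2/3}.\tag{1}
$$

**Theorem 3.** *Suppose that (1) holds. For every learner, there are environments with losses in $\{0,1\}$ of each of the following kinds.*

*(a) The prices are deterministic, the losses are adaptive, and $\mathsf{Reg}_T\ge\frac14M^{1/3}W^{2/3}$.*

*(b) The losses are oblivious, the prices are adaptive, and $\mathsf{Reg}_T\ge\frac14M^{1/3}W^{2/3}$. If $C_t$ is constant, the losses are i.i.d.*

*(c) The environment is oblivious and $\mathsf{Reg}_T\ge\frac15W^{2/3}$.*

The proof is in Appendix B. Part (c) has the order found in [16] and is included for completeness.

In (a), the arms play a knockout tournament with $M$ phases, and the price is spread over the arms still in it. The adversary recenters each match by what the learner has seen of it. Identifying a few winners then brings no profit, and the learner has to study a constant fraction of the matches in every phase. In (b), the price of an arm is proportional to the posterior probability that it is the best.

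## 4 Scout filtering: Removing the logarithm in oblivious environments

### 4.1 Regularizer and sampling rates

The algorithm has parameters $m\ge1$ and

$$
D\ge\max\{W^{2/3},\ L\sqrt{mT}\}.\tag{2}
$$

We take $m=1$ except in Section 5.

At most $W/\sqrt D\le D$ rounds have $C_t>D$. In those rounds the learner plays arbitrarily and buys nothing, which adds at most $D$ to the regret. We delete them and assume $C_t\le D$ from now on. Put $v_t=\sqrt{DC_t}$ and $w_t=c_t/C_t$. Then

$$
\|w_t\|_1\le1,\qquad v_t\le D,\qquad\sum_tv_t\le D^2,\qquad\sum_t C_t/v_t\le D.\tag{3}
$$

Let $J$ be the least positive integer with $81^{-J}D^2\le mT$. Put $\delta_j=3^{-j}D$ and $\bar\beta=\sqrt{mTL}$. For $j<J$ we have $\delta_j^4>mTD^2\ge\bar\beta^4$. Thus

$$
\bar\beta\le D,\qquad\bar\beta\le\delta_j\quad(1\le j<J).\tag{4}
$$

The regularizer is $\sum_i\psi(q_i)$, where $\psi(0)=0$ and

$$
\psi'(x)=\phi(x):=Dx^{1/4}+\bar\beta x^{1/L}.
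$$

Unlike in [17], both Tsallis exponents exceed one. Arms with poor scores therefore receive probability exactly zero.

Each *level* $j\in[J]$ has its own sampling rate and loss estimator:

$$
r^j_{ti}=\frac1{\max\{m,\ 81^{-j}v_t,\ w_{ti}^{1/4}v_t\}},\qquad
\hat\ell^j_{ti}=\frac{\ell_{ti}\,\mathbf 1[U_{ti}<r^j_{ti}]}{r^j_{ti}}.
$$

The vector $(U_{ti})_{i\in[k]}$ is drawn afresh in each round, and each coordinate is uniform on $[0,1)$. The coordinates need not be independent.

Sampling every arm at level $J$ would make FTRL stable, but it could cost $k^{1/4}$ times too much. The filter decides which arms reach that level.

### 4.2 Algorithm

Before the game, draw independent bits $\zeta_i^j\sim\mathrm{Ber}(3^{-5j})$ for $i\in[k]$ and $1\le j<J$. Arm $i$ is a *scout* at level $j$ if $\zeta_i^j=1$. A *level-$j$ group* is a maximal set of arms that agree in their first $j-1$ bits. Let $R^j(i)$ be the set of level-$j$ scouts in the level-$j$ group of $i$.

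In round $t$, arm $i$ has a score $X^j_{ti}\in[0,\infty]$ at each level $j$. The score is finite exactly when the arm is *active* at that level. The *cutoff* $\nu_t(I)$ of a set $I\subseteq[k]$ is the unique solution $\nu$ of

$$
\sum_{i\in I}\phi^{-1}\big((\nu-X^J_{ti})_+\big)=1.
$$

We set $\nu_t(I)=\infty$ if no arm of $I$ is active at level $J$. Two properties follow from the definition:

- **(P1)** If $I\subseteq I'$, then $\nu_t(I')\le\nu_t(I)$.
- **(P2)** If $n$ arms of $I$ satisfy $X^J_{ti}\le x$, then $\nu_t(I)\le x+\phi(1/n)$.

Every arm is always active at level 1, with $X^1_{ti}=\sum_{s<t}\hat\ell^1_{si}$. For $j<J$, arm $i$ is active at level $j+1$ in round $t$ exactly when it is active at level $j$ and

$$
\zeta_i^j=1\qquad\text{or}\qquad X^j_{ti}+8\delta_j<\nu_t(R^j(i)).\tag{5}
$$

So scouts advance automatically, while other arms must beat the scouts' cutoff by a margin. An arm active at level $j+1$ has the score

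$$
X^{j+1}_{ti}=\begin{cases}X^{j+1}_{t-1,i}+\hat\ell^{j+1}_{t-1,i}&\text{if it was active at level }j+1\text{ in round }t-1,\\[2pt] X^j_{ti}+8\delta_j(1-\zeta_i^j)&\text{otherwise, including when }t=1.\end{cases}\tag{6}
$$

> **Algorithm 1: FTRL with scout filtering**
>
> Draw the bits $\zeta_i^j$. Sort the arms in decreasing lexicographic order of $(\zeta_i^1,\dots,\zeta_i^{J-1})$. For $t=1,\dots,T$:
>
> 1. Go through the arms in this order and compute their scores by (5) and (6).
> 2. Draw $A_t\sim q_t$, where $q_{ti}=\phi^{-1}\big((\nu_t([k])-X^J_{ti})_+\big)$.
> 3. For each arm $i$, let $j$ be its highest active level. Buy $\ell_{ti}$ if $U_{ti}<r^j_{ti}$.

The algorithm is well defined. If $\zeta_i^j=0$, all arms of $R^j(i)$ precede $i$, so their scores are available. The first arm in the order is always active at level $J$, so $\nu_t([k])$ is finite. Since $r^j_{ti}$ is nondecreasing in $j$, Step 3 supplies every estimator needed for the next scores.

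### 4.3 Regret upper bounds

The regret without payments is small against every adversary.

**Lemma 4.** *For every environment, every arm $a$ and every stopping time $\tau\le T$, Algorithm 1 satisfies $\mathbb E\sum_{t\le\tau}(\ell_{tA_t}-\ell_{ta})\le13D$.*

Obliviousness is needed only to control the payments, through the next lemma.

**Lemma 5.** *Fix deterministic sequences of losses and prices, a round $t$, a level $j<J$, and a vector $\omega\in\mathbb R^k_{\ge0}$ with $\|\omega\|_1\le1$. Then*

$$
\sum_i\omega_i\Pr[i\text{ is active at level }j+1\text{ in round }t]\le3^{-5j}+11e^{-3^{j-1}}+2^j3^{9j}\|\omega\|_\infty .
$$

To handle adaptive adversaries as well, we add a *safeguard*. After the first round in which the total payment exceeds $L^{1/3}D$, the learner switches permanently to a fresh run of exponential weights with importance-weighted estimates. That run uses the learning rate $1/\beta$ with $\beta=D/L^{2/3}$, and it buys $\ell_{ti}$ if $U_{ti}<1/\max\{m,\sqrt{\beta C_t}\}$.

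**Theorem 6.** *Under (2), Algorithm 1 with the safeguard has $\mathsf{Reg}_T=O(D)$ in every oblivious environment and $\mathsf{Reg}_T=O(L^{1/3}D)$ in every environment.*

These three statements are proved in Appendix D. Combining Theorems 3 and 6 with $m=1$ and $D=W^{2/3}$ gives the minimax rates.

**Corollary 7.** *Suppose that (1) holds and $W^{2/3}\ge L\sqrt T$. The minimax regret is $\Theta(W^{2/3})$ over oblivious environments. It is $\Theta((\log k)^{1/3}W^{2/3})$ if the losses, the prices, or both may be adaptive. One algorithm attains all these rates. When $C_t\equiv C$, the assumptions hold for $T\ge\max\{8CM,\ L^6/C^2\}$.*

It suffices for the learner to be told $C_t$ in round $t$. It can start with $D=L\sqrt{mT}$, and double $D$ and restart whenever $\sum_{s\le t}\sqrt{C_s}>D^{3/2}$. The restart times are deterministic, and the bounds of Theorem 6 sum geometrically.

## 5 Case study: Partial monitoring with global observability

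In partial monitoring, the learner acts before it sees anything about the current outcome. We therefore let it bid for an observation.

Let $k\ge4$ be a power of two, and let $\mathcal B=\{0,1/k,\dots,1\}$. The game $\mathcal G_k$ is defined as follows.

- An outcome is a pair $(\ell,c)\in\{0,1\}^k\times\mathcal B^k$ with $\|c\|_1\le1$.
- An action is a triple $(a,i,b)\in[k]^2\times\mathcal B$. It plays arm $a$ and bids $b$ for the loss of arm $i$.
- The loss is $\frac12(\ell_a+c_i\mathbf 1[c_i\le b])$.
- The feedback is $c$, together with $\ell_i$ if $c_i\le b$.

The game has $K=k^2(k+1)$ actions and does not depend on $T$.

**Theorem 8.** *The game $\mathcal G_k$ is globally observable. For every $T\ge k^3L^6$, its minimax pseudo-regret is $\Theta(T^{2/3})$ against oblivious adversaries and $\Theta((\log K)^{1/3}T^{2/3})$ against adaptive adversaries.*

The proof is in Appendix E. Consequently, no single complexity measure of a finite game can determine the minimax regret up to universal constants for both kinds of adversary.

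## 6 Conclusion and future work

For observation prices that vary over time, the factor $(\log k)^{1/3}$ is necessary against adaptive adversaries and removable against oblivious ones.

Our results have three limitations. The constants in Theorem 6 are large, so the separation is asymptotic in $k$. The lower-order term is $\sqrt T\log k$, and we do not know whether it can be reduced to the full-information rate $\sqrt{T\log k}$. Finally, we treat only the adversarial regime. Combining scout filtering with a logarithmic stochastic guarantee, as SPB-matching provides, is a natural next step.

## A Additional related work

**Costly feedback.** Baudry et al. [6] extend SPB-matching to linear contextual bandits with paid observations, and obtain the adversarial rate up to logarithmic factors. Amin et al. [3] study experts with individual costs under a budget, where a logarithmic gap also remains. Abernethy et al. [1] buy data at prices that change over time. We borrow from them the implementation of a sampling probability by a random bid. In label efficient prediction, one query reveals all losses, and the logarithm is necessary even against oblivious adversaries [7]. Our proof of Theorem 3(b) uses Fano's inequality, as that lower bound does.

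**Removing logarithmic factors.** Tsallis regularization removes or reduces such factors in bandits [4] and with feedback graphs [9]. The exponent $1+1/L$ in our regularizer comes from $p$-norm algorithms [12]. Sampling fewer arms with greater accuracy is the idea of median elimination for i.i.d. bandits [10]. Using a random subset to discard the remaining candidates goes back to offline selection [11] and minimum spanning trees [13]. The waiting-time count in Lemma 5 follows the sampling lemma of [13]. In our setting the ranking changes in every round, so discarded arms must be able to return.

**Oblivious and adaptive adversaries.** Dani and Hayes [8] compare the two for bandits when the comparator is chosen in hindsight. Qian and Wei [15] separate them for the task of attaining optimal static and dynamic regret at once. Our separation holds for static pseudo-regret alone.

## B Proof of the lower bounds (Theorem 3, Section 3)

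Let $\lambda=\frac12(M/W)^{1/3}$ and $\varepsilon_t=\lambda\sqrt{C_t}$. By (1), $\varepsilon_t\le1/4$ and $\sqrt{C_t}\le W/(2M)$.

### B.1 Adaptive losses

**Construction.** Form $M$ consecutive phases, ending each as soon as its sum of $\sqrt{C_t}$ reaches $W/(2M)$. The sum $W_j$ over phase $j$ lies in $[W/(2M),W/M]$, so all $M$ phases fit. After the last phase, prices are zero and losses are fair coins.

Let $V_1=[2^M]$. Split $V_j$ into pairs $e=(e^+,e^-)$ by a fixed rule, and give each pair an independent uniform sign $\sigma_e$. Let $V_{j+1}$ consist of the winners $e^{\sigma_e}$, and write $V_{M+1}=\{a^\star\}$. All signs are drawn before the game.

In phase $j$, each arm of $V_j$ has price $C_t/|V_j|$. The other arms are free, and their losses are independent fair coins. For each pair $e$ of this phase, the adversary keeps a number $\mu_e$, initially zero. In round $t$ it independently draws $Y_{te}\in\{\pm1\}$ with

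$$
\Pr[Y_{te}=y]=\tfrac12+y\,\varepsilon_t(\sigma_e-\mu_e),
$$

and sets $\ell_{te^+}=(1-Y_{te})/2$ and $\ell_{te^-}=(1+Y_{te})/2$. If $S_t$ contains an arm of $e$, it then updates

$$
\mu_e\leftarrow\mu_e+2\varepsilon_t(1-\mu_e^2)Y_{te}.\tag{7}
$$

Since $\varepsilon_t\le1/4$, the number $\mu_e$ stays in $[-1,1]$ and the probabilities above are valid.

**The learner's loss.** We claim that, given the learner's history, the signs of the current phase are independent with means $\mu_e$. This holds when the phase starts, because the prices reveal only $V_j$. If it holds before round $t$, then each $Y_{te}$ is conditionally a fair sign, and Bayes' rule gives

$$
\mathbb E[\sigma_e\mid Y_{te}=y]=2\,\mathbb E\big[\sigma_e\big(\tfrac12+y\varepsilon_t(\sigma_e-\mu_e)\big)\big]=\mu_e+2\varepsilon_t(1-\mu_e^2)y,
$$

where all expectations are conditional on the history. This agrees with (7). The likelihood factorizes over pairs, so the claim follows by induction. In particular, every arm has conditional mean loss $1/2$, and hence $\mathbb E\,\ell_{tA_t}=1/2$.

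**The comparator's loss.** Given $\sigma_e$ and the past, the winner of $e$ has mean loss $\frac12-\varepsilon_t(1-\sigma_e\mu_e)$. Moreover, $\mathbb E[\sigma_e\mu_e]=\mathbb E[\mu_e^2]$. Given the signs and the interaction through phase $j$, the arm $a^\star$ is uniform on $V_{j+1}$. Therefore

$$
\mathbb E\,\ell_{ta^\star}=\tfrac12-\varepsilon_t(1-\mathbb E\,Q_t),
$$

where $Q_t$ is the average of $\mu_e^2$ over the $|V_j|/2$ pairs before round $t$.

By (7), observing a pair raises this average by at most $8\varepsilon_t^2/|V_j|=8\lambda^2C_t/|V_j|$ in conditional expectation. Doing so costs at least $C_t/|V_j|$. Thus $\mathbb E\,Q_t\le8\lambda^2\Pi_j$, where $\Pi_j$ is the expected payment in phase $j$.

The expected regret against $a^\star$ in phase $j$ is consequently at least

$$
\Pi_j+\lambda W_j(1-8\lambda^2\Pi_j)\ge\lambda W_j,
$$

because $8\lambda^3W_j\le1$. The sum over the phases is at least $\lambda W/2=\frac14M^{1/3}W^{2/3}$. Some realization of the signs attains this average. Fixing it makes both $a^\star$ and the prices deterministic, which proves (a). ∎

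### B.2 Oblivious losses

Let $4\le n\le k$, and draw $a^\star$ uniformly from $[n]$. Given $a^\star$, the losses are independent Bernoulli variables with means $\frac12-\varepsilon_t\mathbf 1[i=a^\star]$. Let $\pi_t$ be the posterior of $a^\star$ given the observations bought before round $t$.

Suppose that $c_t$ is a function of those observations, so that it reveals nothing further, and that $c_{ti}\ge C_t\pi_{ti}/\kappa$ for some $\kappa>0$. Mutual information is at most the average Kullback–Leibler divergence to any fixed reference law. With fair coins as the reference, the information about $a^\star$ gained in round $t$, conditionally on the history and $S_t$, is at most

$$
\sum_{i\in S_t}\pi_{ti}\,\mathrm{kl}(\tfrac12-\varepsilon_t,\tfrac12)\le4\varepsilon_t^2\sum_{i\in S_t}\pi_{ti}\le4\kappa\lambda^2\sum_{i\in S_t}c_{ti}.
$$

By the chain rule, the total information $I$ is at most $4\kappa\lambda^2\Pi$, where $\Pi$ is the expected total payment. Fano's inequality gives

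$$\Pr[A_t\ne a^\star]\ge1-\frac{I+\log2}{\log n}\ge\frac12-\frac I{\log n}.$$

The regret, averaged over $a^\star$, is thus at least

$$
\Pi+\lambda W\Big(\frac12-\frac{4\kappa\lambda^2\Pi}{\log n}\Big)\ge\frac{\lambda W}2
\qquad\text{whenever }4\kappa\lambda^3W\le\log n.
$$

For (b), take $n=k$, $c_t=C_t\pi_t$ and $\kappa=1$. The condition reads $M/2\le\log k$, which holds.

For (c), take $n=\kappa=4$, with price $C_t/4$ on the first four arms and zero elsewhere. Replace $\lambda$ by the smaller value $\frac25W^{-1/3}$. The condition reads $128/125\le\log4$, which also holds. ∎

## C Auxiliary lemmas

Both lemmas hold in every environment. We extend the scores to round $T+1$ by (5) and (6). Define

$$
N_i^j=\max_{1\le s\le t\le T+1}\Big|\sum_{s\le u<t}(\hat\ell^j_{ui}-\hat\ell^J_{ui})\Big|,\qquad E_i^j=\sum_{j\le j'<J}N_i^{j'}.
$$

These sums include all estimators, whether or not the learner gets to see them.

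**Lemma 9.** *For all $i$ and $j$, we have $\mathbb E\,E_i^1\le2D$ and $\Pr[E_i^j>\delta_j]\le11e^{-3^{j-1}}$.*

*Proof.* The variables $\xi_u=\hat\ell^j_{ui}-\hat\ell^J_{ui}$ are martingale differences. They vanish unless $r^j_{ui}<r^J_{ui}$, and in that case $1/r^j_{ui}=81^{-j}v_u$. Their conditional variances are $\ell_{ui}^2(1/r^j_{ui}-1/r^J_{ui})$. So both $|\xi_u|$ and its conditional variance are at most $81^{-j}v_u$.

Put $\sigma=9^{-j}D$. By (3), $|\xi_u|\le\sigma$, and the variance bounds sum to at most $\sigma^2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E\exp(\pm\sum_u\xi_u/\sigma)\le e$. Since $N_i^j$ is at most twice the largest absolute partial sum, Doob's maximal inequality yields

$$
\Pr[N_i^j>x]\le2e\exp\big(-9^jx/(2D)\big).
$$

Integrating gives $\mathbb E\,N_i^j\le4e\,9^{-j}D$, and summing over $j$ proves the first claim. Since $\sum_{j'\ge j}\frac23\delta_{j'}=\delta_j$, a union bound gives

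$$\Pr[E_i^j>\delta_j]\le2e\sum_{j'\ge j}e^{-3^{j'-1}}\le11e^{-3^{j-1}}.\qquad∎$$

Suppose that arm $i$ is active at level $j$ in round $t$. Let $s$ be the first round of its current uninterrupted stay at that level, and define its *reference score*

$$
Z^j_{ti}=X^j_{si}+\sum_{s\le u<t}\hat\ell^J_{ui}.
$$

Then $|X^j_{ti}-Z^j_{ti}|\le N_i^j$. Also $Z^J_{ti}=X^J_{ti}$ and $Z^1_{ti}=\sum_{u<t}\hat\ell^J_{ui}$.

If the arm is also active at level $j+1$, its stay there began in some round $s'\in[s,t]$. By (6),

$$
Z^{j+1}_{ti}=Z^j_{ti}+(X^j_{s'i}-Z^j_{s'i})+8\delta_j(1-\zeta_i^j)\le Z^j_{ti}+N_i^j+8\delta_j.\tag{8}
$$

For a level-$j$ scout we have $s'=s$, and hence $Z^{j+1}_{ti}=Z^j_{ti}$.

**Lemma 10.** *Let $G$ be a level-$j$ group. Suppose that $n\ge1$ arms $i\in G$ are active at level $j$ in round $t$ and satisfy $Z^j_{ti}+E_i^j\le x$. Then $\nu_t(G)\le x+12\delta_j+\phi(1/n)$.*

*Proof.* Note that $\sum_{j'\ge j}8\delta_{j'}=12\delta_j$. Suppose first that one of the $n$ arms, say $i$, has highest active level $j'<J$. Then (5) fails at level $j'$, and $R^{j'}(i)\subseteq G$. By (P1) and repeated use of (8),

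$$
\nu_t(G)\le\nu_t(R^{j'}(i))\le X^{j'}_{ti}+8\delta_{j'}\le Z^{j'}_{ti}+N_i^{j'}+8\delta_{j'}\le x+12\delta_j.
$$

Otherwise all $n$ arms are active at level $J$. By (8), each has $X^J_{ti}\le x+12\delta_j$, and (P2) applies. ∎

## D Proofs for scout filtering (Section 4)

### D.1 Proof of Lemma 4

Write $\nu_t=\nu_t([k])$ and define

$$\Phi(X)=\min_{p\in\mathcal P_k}\sum_i\big(p_iX_i+\psi(p_i)\big),$$

with $0\cdot\infty=0$. The function $\Phi$ is nondecreasing in each coordinate.

Let $\bar X_t$ be $X^J_t$ with its infinite entries replaced by $\nu_t$. Then $\bar X_{ti}+\phi(q_{ti})\ge\nu_t$ for all $i$, with equality when $q_{ti}>0$. These are the optimality conditions for $q_t$, so $q_t$ attains both $\Phi(\bar X_t)$ and $\Phi(X^J_t)$. Using $\psi(x)\le x\phi(x)$, we obtain

$$
0\le\Phi(X^J_t)=\Phi(\bar X_t)\le\nu_t.\tag{9}
$$

**Returning arms do not lower the potential.** Put $y_{ti}=\hat\ell^J_{ti}\mathbf 1[q_{ti}>0]$. We claim that

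$$
X^J_{t+1}\ge\bar X_t+y_t\quad\text{coordinatewise}.\tag{10}
$$

This is immediate for an arm that is inactive at level $J$ in round $t+1$, or active there in both rounds.

For any other arm $i$, we have $y_{ti}=0$ and $\bar X_{ti}=\nu_t$. Let $j<J$ be its highest active level in round $t$, so that (5) fails at level $j$. In round $t+1$ its stay at level $j$ continues, and its stays at all higher levels are new. By (6) and (P1),

$$
X^J_{t+1,i}\ge X^j_{t+1,i}+8\delta_j\ge X^j_{ti}+8\delta_j\ge\nu_t(R^j(i))\ge\nu_t.
$$

This proves (10).

**Stability.** Let $B_\psi$ be the Bregman divergence of $\psi$. For every $p\in\mathcal P_k$, the optimality conditions give

$$
\sum_i\big(p_i\bar X_{ti}+\psi(p_i)\big)\ge\Phi(\bar X_t)+\sum_iB_\psi(p_i,q_{ti}).
$$

The quantity $y_{ti}(q_{ti}-p_i)-B_\psi(p_i,q_{ti})$ is nonpositive if $p_i\ge q_{ti}$. If $p_i<q_{ti}$, then $B_\psi(p_i,q_{ti})\ge\frac12\phi'(q_{ti})(q_{ti}-p_i)^2$ because $\phi'$ is decreasing, so the quantity is at most $y_{ti}^2/(2\phi'(q_{ti}))$. With (9) and (10), this yields

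$$
\langle q_t,y_t\rangle\le\Phi(X^J_{t+1})-\Phi(X^J_t)+\sum_{i:q_{ti}>0}\frac{y_{ti}^2}{2\phi'(q_{ti})}.\tag{11}
$$

Given the past, $\ell_t$ and $c_t$, the mean of $y_{ti}^2$ is at most $m+81^{-J}v_t+w_{ti}^{1/4}v_t$. We also have

$$1/\phi'(x)\le\min\{Lx^{1-1/L}/\bar\beta,\ 4x^{3/4}/D\}.$$

The conditional mean of the last sum in (11) is therefore at most

$$
\frac{L(m+81^{-J}v_t)}{2\bar\beta}\sum_iq_{ti}^{1-1/L}+\frac{2v_t}D\sum_iw_{ti}^{1/4}q_{ti}^{3/4}.
$$

By Hölder's inequality, the two sums are at most $k^{1/L}\le e$ and $1$, respectively. By (3), (4) and the choice of $J$, the total over all rounds is at most $e\bar\beta+2D\le5D$.

**Comparator.** Apply (9), and then Lemma 10 to the arm $a$ with $j=n=1$. Since $12\delta_1=4D$ and $\phi(1)\le2D$,

$$
\Phi(X^J_{\tau+1})\le\sum_{t\le\tau}\hat\ell^J_{ta}+E_a^1+6D.
$$

Sum (11) over $t\le\tau$ and take expectations. The estimators are conditionally unbiased, and the event $\{t\le\tau\}$ is determined before round $t$. By Lemma 9, the resulting bound is $5D+2D+6D=13D$. ∎

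### D.2 Proof of Lemma 5

Call arm $i$ *accurate* if $E_i^j\le\delta_j$. Level-$j$ scouts contribute at most $3^{-5j}$ to the sum. By Lemma 9, inaccurate arms contribute at most $11e^{-3^{j-1}}$. There are at most $2^{j-1}$ level-$j$ groups. It therefore suffices to show that, in each group $G$, the expected number of accurate non-scouts active at level $j+1$ is at most $3^{9j}$.

Condition on all the variables $U_{si}$, on the first $j-1$ bits of all arms, and on all bits of the arms outside $G$. Because losses and prices are deterministic, this fixes every estimator, and hence which arms are accurate.

It also fixes, in all rounds, the scores at levels $1,\dots,j$ of the arms in $G$. Indeed, the cutoffs used to compute those scores involve only arms that precede all of $G$ in the lexicographic order. The scores of such arms in turn depend only on themselves and on still earlier arms. The bits $(\zeta_i^j)_{i\in G}$ remain independent with law $\mathrm{Ber}(3^{-5j})$.

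List the accurate arms of $G$ that are active at level $j$ in round $t$, in increasing order of $Z^j_{ti}$, breaking ties by index. This list is fixed under the conditioning.

Suppose that a non-scout $i$ comes after $n=81^j$ scouts in the list. Each of those scouts $i'$ is active at level $j+1$ and belongs to the level-$(j+1)$ group $R^j(i)$. It satisfies

$$
Z^{j+1}_{ti'}+E^{j+1}_{i'}\le Z^j_{ti'}+E^j_{i'}\le Z^j_{ti}+\delta_j.
$$

We have $12\delta_{j+1}=4\delta_j$, and (4) gives $\phi(1/n)\le\delta_j+\bar\beta\le2\delta_j$. Lemma 10 and the accuracy of $i$ now give

$$
\nu_t(R^j(i))\le Z^j_{ti}+7\delta_j\le X^j_{ti}+8\delta_j.
$$

So $i$ fails (5). Only non-scouts with fewer than $n$ scouts ahead of them in the list can advance. Their expected number is at most the mean waiting time for $n$ successes, which is $n\,3^{5j}=3^{9j}$. ∎

### D.3 Proof of Theorem 6

**Payments of Algorithm 1.** In an oblivious environment, condition on the losses and prices. Activity in round $t$ is determined before $(U_{ti})_i$ is drawn, so

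$$
\Pr[i\in S_t]=r^1_{ti}+\sum_{j<J}(r^{j+1}_{ti}-r^j_{ti})\Pr[i\text{ is active at level }j+1\text{ in round }t].
$$

We have $r^j_{ti}\le81^j/v_t$. Moreover, $r^{j+1}_{ti}>r^j_{ti}$ is possible only if $w_{ti}<3^{-16j}$. Apply Lemma 5 with $\omega_i=w_{ti}\mathbf 1[w_{ti}<3^{-16j}]$. The expected payment in round $t$ is at most

$$
\frac{81C_t}{v_t}\Big(1+\sum_{j\ge1}\big(3^{-j}+11\cdot81^je^{-3^{j-1}}+(2/27)^j\big)\Big)=:\kappa_0\frac{C_t}{v_t}.
$$

The series converges, so $\kappa_0$ is a universal constant. By (3), the expected total payment is at most $\kappa_0D$.

**The safeguard.** Put $\Lambda=L^{1/3}D$. For nonnegative loss estimates $\hat\ell_t$, exponential weights has regret at most $\beta\log k+\frac1{2\beta}\sum_{t,i}q_{ti}\hat\ell_{ti}^2$ with respect to those estimates (see, e.g., [14]). Conditionally on the history at the switch, its expected regret including payments is therefore at most

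$$
\beta\log k+\frac{mT}{2\beta}+\frac{3W}{2\sqrt\beta}\le3\Lambda
$$

in every environment, where we used (2).

The payments up to the switch are at most $\Lambda+D$, since one round costs at most $D$. Apply Lemma 4 with $\tau$ equal to the last round played by Algorithm 1. Counting the deleted rounds as well,

$$\mathsf{Reg}_T\le D+13D+(\Lambda+D)+3\Lambda=O(L^{1/3}D).$$

In an oblivious environment, Markov's inequality bounds the probability of a switch by $\kappa_0D/\Lambda$. Hence $\mathsf{Reg}_T\le D+13D+\kappa_0D+3\kappa_0D=O(D)$. ∎

## E Proof for partial monitoring (Theorem 8, Section 5)

The feedback of the action $(1,a,1)$ is $(c,\ell_a)$. It determines the loss of every action that plays arm $a$. Every loss difference is thus a sum of functions of the feedback of single actions, so the game is globally observable.

A zero bid never costs anything, so some best fixed action bids zero. The pseudo-regret in $\mathcal G_k$ is therefore half the regret of the corresponding learner with paid observations. Here $C_t=1$ and $W=T$.

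**Lower bounds.** Condition (1) holds because $T\ge8M$. The environments of Theorem 3(a) and (c) use binary losses and prices in $\mathcal B$. The adversary in (a) can recover $S_t$ from the learner's action. Both environments are thus valid in $\mathcal G_k$, and they give the two lower bounds.

**Upper bounds.** Use Theorem 6 with $m=k$ and $D=T^{2/3}$. Condition (2) holds because $T\ge k^3L^6$.

In round $t$, draw one uniform variable $U_t\in[0,1)$, and let $U_{ti}$ be the fractional part of $U_t+i/k$. All sampling rates, including those of the safeguard, are at most $1/k$. So only the unique arm $i$ with $U_{ti}<1/k$ can be bought.

Neither $A_t$ nor the active levels depend on $c_t$. The sampling rate of arm $i$ depends on $c_t$ only through $c_{ti}$, and it is nonincreasing in that price. Let $b$ be the largest price in $\mathcal B$ at which the algorithm would buy, and play $(A_t,i,b)$. If there is no such price, bid zero and ignore any loss that is revealed.

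The feedback contains $c_t$, so the learner can compute all the required estimators. This simulates the algorithm exactly, and Theorem 6 gives the two upper bounds. Finally, $\log K=\Theta(\log k)$. ∎
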